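# On exact isoperimetry and concentration for isotropic stable laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a rotation invariant $\alpha$-stable vector in $\mathbb R^d$, with $0<\alpha<2$ and $d\ge2$, scaled so that $\alpha=2$ would give the standard Gaussian law. Put $\kappa=(2-\alpha)\sqrt d$. When $\kappa$ exceeds an absolute constant, we prove that the solutions of the isoperimetric problem are exactly the centered balls of probability at least $1/2$ and their complements. The Euclidean norm then has the largest deviations above the median among all $1$-Lipschitz functions, at every level. Both statements fail when $\kappa$ is small, so the critical dimension is of order $(2-\alpha)^{-2}$. For small $\kappa$, and $d$ above an absolute constant, centered balls become optimal at a distance of order $\sqrt{\log(1/\kappa)}$ from the median radius.

**AMS Subject Classification.** 60E07, 60E15, 49Q20.

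## 1. Introduction and preliminaries

This paper finds the exact concentration function of isotropic stable vectors in high dimension, by solving the underlying isoperimetric problem.

Let $X\in\mathbb R^d$, $d\geq 2$, have characteristic function $\exp(-(\|u\|^2/2)^{\alpha/2})$, where $\|\cdot\|$ is the Euclidean norm and $0<\alpha<2$. Write $m(\cdot)$ for a median, and set
$$R_0=m(\|X\|),\qquad \kappa=(2-\alpha)\sqrt d .$$
In Section 3.1 we solve the isoperimetric problem at every volume when $\kappa\ge K$, where $K$ is an absolute constant. Under this condition we deduce that
$$P\big(f(X)-m(f(X))>x\big)\le P\big(\|X\|-R_0>x\big)\tag{1}$$
for all $1$-Lipschitz $f$ and all $x\ge0$. If also $\alpha\ge1$, the right-hand side is of order $\kappa/x$ in the finite range $\kappa\le x\le\sqrt d$. The decay $x^{-\alpha}$ begins only at the end of this range.

Sections 3.2 and 3.3 treat $\kappa\le K$. If $d$ exceeds an absolute constant, centered balls of radius at least $R_0+C\sqrt{\log(2K/\kappa)}$ are still optimal. If $\kappa$ is small, those of radius between $R_0$ and $R_0+c\sqrt{\log(1/\kappa)}$ are not.

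Inequality (1) is a stable counterpart of the Gaussian theorem of Borell [B] and Sudakov–Tsirel'son [ST], with the norm in place of a linear form. Stable concentration was introduced by Houdré and Marchal [HM], who obtained the order $x^{-\alpha}$ for large $x$. Marchal [M], Breton, Houdré and Privault [BHP], and Breton and Houdré [BH] then gave exponential-type bounds on finite ranges, in order to connect it with the Gaussian case. Our starting point is [BH]. These results allow any spectral measure, which ours do not. They do not give the exact bound or the extremal functions.

On the line, the isoperimetric problem for heavy-tailed even measures is treated in [BoH, FPR]. In higher dimension, [CGGR, BV] give lower bounds on the boundary measure, and [BMZ] studies Ehrhard-type inequalities for radial laws. Centered balls are known to be optimal for radial log-convex densities, which have infinite mass [RCBM, KZ, C]. We know of no earlier exact solution for multivariate stable laws of general index.

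The proof has two parts. In Section 2 we record the fraction of each centered sphere that a set occupies. We bound the resulting one-dimensional energy by a calibration, that is, by integrating by parts against a suitable field. Radial fields were used for large balls in [KZ]. Here the field and its Lagrange multiplier depend on a radius at which the competing set fills half of the sphere. In Section 3 we check the resulting criterion uniformly in $\alpha$. Since stable densities are not explicit, we use Kanter's representation [K].

For a probability measure $\mu$ and a Borel set $A$, let
$$A_x=\{z:\operatorname{dist}(z,A)\le x\},\qquad \mu^+(A)=\liminf_{x\downarrow0}\frac{\mu(A_x)-\mu(A)}x .$$
Let $B_R$ be the centered ball of radius $R$. When $\mu(B_R)\ge1/2$, we call $B_R$ **extremal** if
$$\max(\mu(A),1-\mu(A))=\mu(B_R)\quad\Longrightarrow\quad\mu^+(A)\ge\mu^+(B_R),$$
with equality only when $A$ or its complement equals $B_R$ up to a null set. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

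## 2. Rotation invariant measures

In this part, $\mu$ is a rotation invariant probability measure on $\mathbb R^d$ with a positive $C^2$ density. Let $Q(t)=\mu(B_{e^t})$, and put
$$p=Q',\qquad w(t)=e^{-t}p(t)=\mu^+(B_{e^t}),\qquad k=-w'/w=1-p'/p .$$
The function $w$ is integrable, because $d\ge2$. Assume $d\ge 32^2$, and set
$$B=\sqrt d/32\ge1,\qquad \omega=1/B,\qquad h=8B .$$
Fix $t_0$ with $Q(t_0)\ge1/2$. We suppose that, for some $t_1\le t_0-\omega$:

* **(a)** $w$ is strictly decreasing on $[t_1-2\omega,\infty)$;
* **(b)** $k\le B$ and $|k'|\le B^2$ on $[t_0-\omega,\infty)$;
* **(c)** $w>\Lambda Q$ on $(-\infty,t_1]$, where $\Lambda=\sup_{t\ge t_0}e^{-t}k(t)$.

For a locally Lipschitz function $\theta:\mathbb R\to[0,1]$, write $\hat\theta=\min(\theta,1-\theta)$ and
$$\mathcal E_h(\theta)=\int_{\mathbb R}w\,\sqrt{\theta'^2+h^2\hat\theta^2}\;dt .$$

**Lemma 1.** *Assume (a), (b) and (c). If both $\int\theta\,dQ$ and $\int(1-\theta)\,dQ$ are at least $1-Q(t_0)$, then $\mathcal E_h(\theta)\ge w(t_0)$.*

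*Proof.* We may assume that $\mathcal E_h(\theta)$ is finite.

*Step 1: the crossing point.* Suppose that $\theta(\tau)=1/2$ for some $\tau\in[t_1-\omega,t_0-\omega/2]$. By (a), $w\ge w(t_0)$ on the interval $|t-\tau|\le\pi/(2h)$. Moreover
$$\sqrt{\theta'^2+h^2\hat\theta^2}\ge\big|\big(\hat\theta(t)\cos (h(t-\tau))\big)'\big| .$$
The function being differentiated vanishes at both ends of the interval and equals $1/2$ at $\tau$. Hence $\mathcal E_h(\theta)\ge w(t_0)$.

In the remaining case, replace $\theta$ by $1-\theta$ if necessary. There is then $\tau\in(t_0-\omega/2,\infty]$ such that $\theta<1/2$ on $[t_1-\omega,\tau)$, with $\theta(\tau)=1/2$ if $\tau$ is finite.

*Step 2: the multiplier.* Define
$$\lambda=\sup_{t_0\le t\le \tau}e^{-t}k(t)\ \text{ if }\tau\ge t_0,\qquad \lambda=\min_{\tau\le t\le t_0}e^{-t}k(t)\ \text{ if }\tau<t_0 ,$$
and let $v(t)=\min(\lambda e^t,B)$. We have $0\le\lambda\le\Lambda\le Be^{-t_0}$. So $vw=\lambda Q'$ to the left of $t_0$, and $vw\le\lambda Q'$ to its right. Therefore
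$$\int\theta vw-\int_{t_0}^\infty vw\ \ge\ \lambda\Big(\int\theta\,dQ-1+Q(t_0)\Big)\ge0 .\tag{2}$$

On $[t_0-\omega,\infty)$, the function $\delta=v-k$ satisfies $|\delta|\le B$ and is $2B^2$-Lipschitz. Between $t_0$ and $\tau$ it has the sign of $\tau-t_0$.

If $\tau$ is finite, $\delta$ also has a zero in that closed interval. The interval thus has length at least $|\delta(\tau)|/(2B^2)$. On its subinterval of this length adjacent to $\tau$,
$$|\delta(t)|\ge|\delta(\tau)|-2B^2|t-\tau|,\qquad w(t)\ge e^{-1/2}w(\tau)\ge w(\tau)/2 .$$
Since $kw=-w'$, we obtain
$$\int_{t_0}^\tau vw+w(\tau)-w(t_0)=\int_{t_0}^\tau\delta w\ \ge\ w(\tau)\frac{\delta(\tau)^2}{8B^2}.\tag{3}$$

*Step 3: the field.* We construct a locally Lipschitz $\varphi:\mathbb R\to[-1,1]$ such that, almost everywhere,
$$|(w\varphi)'+vw|\le hw\sqrt{1-\varphi^2},\qquad\text{and}\qquad (w\varphi)'+vw=0\ \text{ on }(-\infty,t_1-\omega].\tag{4}$$

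On $(-\infty,t_1]$, put
$$\gamma(t)=\tfrac\pi2B(t-t_1+\omega)_+,\qquad \varphi=-(\lambda Q/w)\cos\gamma .$$
By (c), $|\varphi|\le\cos\gamma$. Then (4) follows from
$$0\le(w\varphi)'+vw=vw(1-\cos\gamma)+\lambda Q\gamma'\sin\gamma\le(1+\pi/2)Bw\sin\gamma .$$

On $[t_1,t_0-\omega]$, put $\varphi=0$. Here (4) holds because $v\le B$.

On $[t_0-\omega,\infty)$, put
$$\gamma(t)=\max\Big(\frac{|\delta(t)|}{2B},\ \pi B\big(t_0-\tfrac\omega2-t\big)\Big)\in[0,\pi/2],\qquad\varphi=\cos\gamma .$$
We have $|\gamma'|\le\pi B$ and $|\delta|\le\pi B\sin\gamma$. Hence
$$|(w\varphi)'+vw|=w\,|\delta+k(1-\cos\gamma)-\gamma'\sin\gamma|\le(2\pi+1)Bw\sin\gamma ,$$
which gives (4). The three definitions agree at the junctions. If $\tau$ is finite, then
$$\varphi(\tau)\ge1-\delta(\tau)^2/(8B^2).\tag{5}$$

*Step 4: integration by parts.* Note that $w\varphi$ tends to $0$ at $\pm\infty$. Suppose first that $\tau$ is finite.

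On $(-\infty,\tau)$, bound the integrand of $\mathcal E_h$ from below by $w\varphi\theta'+hw\sqrt{1-\varphi^2}\,\hat\theta$. Use (4) and the equality $\hat\theta=\theta$ on $[t_1-\omega,\tau]$. This part of the energy is then at least
$$\tfrac12w(\tau)\varphi(\tau)+\int_{-\infty}^\tau\theta vw .$$
On $(\tau,\infty)$, use instead the lower bound $-w\varphi\hat\theta'+hw\sqrt{1-\varphi^2}\,\hat\theta$. By (4), this part is at least
$$\tfrac12w(\tau)\varphi(\tau)-\int_\tau^\infty\hat\theta vw\ \ge\ \tfrac12w(\tau)\varphi(\tau)-\int_\tau^\infty(1-\theta)vw .$$
Adding the two parts and applying (2), (3) and (5) gives
$$\mathcal E_h(\theta)\ge w(\tau)\varphi(\tau)+\int_{t_0}^\tau vw\ge w(t_0).$$
If $\tau=\infty$, the first computation and (2) give $\mathcal E_h(\theta)\ge\int_{t_0}^\infty vw\ge\int_{t_0}^\infty kw=w(t_0)$. ∎

**Proposition 1.** *If $d\ge32^2$, $Q(t_0)\ge1/2$, and (a), (b), (c) hold for some $t_1\le t_0-\omega$, then $B_{e^{t_0}}$ is extremal.*

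*Proof.* Let $\sigma$ be the uniform probability on $S^{d-1}$. By Lévy's isoperimetric theorem, its Cheeger constant is attained at hemispheres and equals
$$\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\ge\frac{\sqrt d}2=2h .$$
Let $f:S^{d-1}\to[0,1]$ be Lipschitz with mean $\theta$. For $0<s<1$ we have $|\sigma(f>s)-\theta|\le\sigma(0<f<1)$. The coarea formula therefore gives
$$\int|\nabla f|\,d\sigma\ge2h\big(\hat\theta-\sigma(0<f<1)\big).$$

Now let $\max(\mu(A),1-\mu(A))=Q(t_0)$ and $\mu^+(A)<\infty$. Then $\mu(\bar A)=\mu(A)$, so we may take $A$ closed. Put
$$f_\varepsilon=\min(1,\operatorname{dist}(\cdot,A)/\varepsilon),\qquad\theta_\varepsilon(t)=\int f_\varepsilon(e^t\xi)\,\sigma(d\xi).$$
Polar coordinates and Minkowski's inequality yield
$$\frac{\mu(A_\varepsilon)-\mu(A)}\varepsilon\ge\int|\nabla f_\varepsilon|\,d\mu\ge\mathcal E_{2h}(\theta_\varepsilon)-2h\int_{\{0<f_\varepsilon<1\}}\frac{\mu(dz)}{\|z\|}.$$
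The last integral tends to $0$ with $\varepsilon$. Also $\theta_\varepsilon(t)$ increases to $\theta_0(t)=\sigma\{\xi:e^t\xi\notin A\}$.

Replace $\theta_\varepsilon$ by $\eta+(1-\eta)\theta_\varepsilon$, with $\eta\to0$ chosen to make its $Q$-mean exactly $1-\mu(A)$. This increases the energy by at most $2h\eta\int w$. Minkowski's inequality also gives $\mathcal E_{2h}(\theta)^2\ge\mathcal E_h(\theta)^2+3h^2(\int w\hat\theta)^2$. By Lemma 1,
$$\mu^+(A)^2\ge w(t_0)^2+3h^2\Big(\int w\,\hat\theta_0\Big)^2 .$$
This proves the inequality.

Suppose that $\mu^+(A)=w(t_0)$. Then $\theta_0\in\{0,1\}$ almost everywhere, so $A$ is rotation invariant up to a null set. By lower semicontinuity of the total variation, a version of $\theta_0$ has a locally finite set of jumps, over which the sum of $w$ is at most $w(t_0)$. By (a), there is no jump in $[t_1,t_0)$. If $t_0$ is a jump, it is the only one, as required.

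Otherwise, let $\tau_-<t_1$ and $\tau_+>t_0$ be the nearest jumps, allowing infinite values. Either $A$ or its complement misses the annulus between them. Hence $Q(\tau_-)\ge Q(\tau_+)-Q(t_0)>0$. By (c), and since $-w'\le\Lambda Q'$ on $[t_0,\infty)$,
$$w(\tau_-)>\Lambda\big(Q(\tau_+)-Q(t_0)\big)\ge w(t_0)-w(\tau_+).$$
This contradicts the bound on the sum. ∎

**Remark 1 (on enlargements).** Suppose that $B_R$ is extremal for every $R\ge R_1$. Then
$$\mu(A)\ge\mu(B_R),\ R\ge R_1\quad\Longrightarrow\quad\mu(A_x)\ge\mu(B_{R+x})\ \text{ for all }x\ge0.\tag{6}$$
Indeed, define $r(x)$ by $\mu(B_{r(x)})=\mu(A_x)$. This function is nondecreasing, and its lower right derivative is at least $1$ wherever it is finite.

## 3. Isotropic stable vector of index $\alpha\in(0,2)$

Put $a=\alpha/2$ and $b=(2-\alpha)/(2\alpha)$. Write $X=\sqrt Y\,G$, where $G$ is standard Gaussian and $Y$ is independent of $G$ with $E[e^{-sY}]=e^{-s^a}$.

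Let $U$ be uniform on $(0,1)$ and $\mathbf e$ standard exponential, with $U,\mathbf e,G$ independent. Kanter's representation ([K, Cor. 4.1]; see [S2, (3.1)]) reads
$$\sqrt Y\overset{d}=s_\alpha e^{bW},\qquad W=L(U)-\log\mathbf e,\qquad s_\alpha=\sqrt a\,(1-a)^b,$$
where
$$e^{(1-a)L(u)}=\frac1{\sin\pi u}\Big(\frac{\sin\pi au}a\Big)^a\Big(\frac{\sin\pi(1-a)u}{1-a}\Big)^{1-a}.\tag{7}$$
Euler's product for the sine gives
$$L(u)=\sum_{j\ge1}\frac{\zeta(2j)}j\,c_j\,u^{2j},\qquad c_j=\frac{1-a^{2j+1}-(1-a)^{2j+1}}{1-a}\in(0,2j+1].\tag{8}$$
So $L$ is convex and increases from $0$ to $\infty$. Also $L(u)\le C/(1-u)$, whence $E[|W|^{1/2}]\le C$. For $\alpha\ge1$ we have $1/3\le s_\alpha\le1$ and $b\asymp2-\alpha$.

Extremality is invariant under dilations. We apply Section 2 to the law of $X/(s_\alpha\sqrt d)$, so that $t$ corresponds to the radius $R=s_\alpha\sqrt d\,e^t$ for $X$. Then $Q$ is the distribution function of
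$$T=bW+Z=S+N,\qquad Z=\log\frac{\|G\|}{\sqrt d},\quad S=bL(U),\quad N=Z-b\log\mathbf e .$$
Let $t_*$ be the median of $T$. Denote the densities of $Z$, $N$ and $S$ by $n$, $n_N$ and $g$. We have
$$n=n(0)e^{-dF},\qquad F(t)=\tfrac12(e^{2t}-1-2t),\qquad n(0)\asymp\sqrt d,\qquad E[|Z|]\le C/\sqrt d .$$
Since $|F'|\le C(\sqrt F+F)$ and $F''+F'''\le C(1+F)$,
$$|n^{(j)}|\le Cd^{(j+1)/2}e^{-dF/2},\qquad 0\le j\le3.\tag{9}$$
We also note that $\frac12(e^t-1)^2\le F(t)\le(e^t-1)^2$ for $t\ge0$.

The first lemma uses the approach to unimodality of Simon [S1].

**Lemma 2.** *The function $w$ is unimodal and is not constant on any interval. The ratio $w/Q$ is decreasing.*

*Proof.* The density $n_N$ is a convolution of log-concave densities, so it is log-concave. The density $g$ decreases on $(0,\infty)$, since $L$ is convex. Thus $w=(e^{-t}n_N)*(e^{-t}g)$ is the convolution of an integrable log-concave function with a unimodal one. It is unimodal by Ibragimov's theorem [I]. It is real analytic, because the density of $X$ at $z$ is a Laplace transform in $\|z\|^2$.

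The distribution function of $S$ is log-concave, and hence so is its convolution $Q$ with $n_N$. Therefore $w/Q=e^{-t}Q'/Q$ decreases. ∎

**Lemma 3.** *Let $1\le\alpha<2$. For $s\ge bL(1/2)$,*
$$|g^{(j)}(s)|\le C(1+1/s)^jg(s),\qquad j=1,2,$$
*and $g(s)\asymp b/s^2$ if also $s\le1$. Moreover $P(e^{\alpha S}-1>z)\asymp\min(1,b/z)$ for all $z>0$.*

*Proof.* Here $c_j\asymp\min(j,1/b)$. Let $u\ge1/2$, $v=1-u$ and $s=bL(u)$. Summing the differentiated series (8) gives
$$L^{(i)}(u)\asymp\frac1{v^i(v+b)},\qquad i=1,2,3 .$$
Integrating from $1/2$, where $L\asymp1$, we get $s\asymp\log(1+b/v)$. Hence $1+1/s\asymp(v+b)/b$, and $v\asymp b/s$ when $s\le1$. The claims about $g$ now follow from
$$g=\frac1{bL'},\qquad\frac{g'}g=-\frac{L''}{bL'^2},\qquad\frac{g''}g=\frac{3L''^2-L'L'''}{b^2L'^4}.$$

Since $\alpha b=1-a$, formula (7) gives $e^{\alpha s}\asymp(v+b)^a/v\asymp(v+b)/v$. Use this when $v\le b$, and use $s\asymp b/v$ when $v\geq b$. In both cases $e^{\alpha s}-1\asymp b/v$. For $u\le1/2$ we have $e^{\alpha bL(u)}-1\le Cb$. The last claim follows. ∎

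### 3.1. Full range above the critical dimension

**Theorem 1.** *There is an absolute constant $K$ such that, if $0<\alpha<2$ and $\kappa=(2-\alpha)\sqrt d\ge K$, then every ball $B_R$ with $R\ge R_0$ is extremal for the law of $X$.*

We use the variable $y=e^{-t/b}$. Put $J=e^{L(U)+Z/b}$ and
$$M_j(y)=E\big[(yJ)^je^{-yJ}\big],\qquad\chi=M_1/M_0,\qquad\psi=M_2/M_1 .$$
Conditioning on $J$ gives $Q=M_0$. Since $yM_j'=jM_j-M_{j+1}$,
$$\frac wQ=\frac{y^b\chi}b,\qquad k=\frac{1+b-\psi}b,\qquad \frac{dk}{dt}=\frac{\psi+\psi^2-M_3/M_1}{b^2}.\tag{10}$$
The density of $e^{-T/b}$ is $r(y)=M_1(y)/y$, and $\psi=-yr'/r$. By Cauchy–Schwarz, $\chi\le\psi$, and $\psi(y)/y$ is nonincreasing.

A bar denotes the same quantities with $J$ replaced by $\bar J=e^{L(U)}\ge1$. They do not depend on $d$. Let
$$\phi(x)=\int_0^1x^s\,ds=\frac{1-x}{\log(1/x)} .$$

**Lemma 4.**

*(i) For every $\alpha\in(0,2)$ and $y>0$, we have $\bar M_0(y)\le e^{-y}$, $\bar\chi(y)\ge y$, and*
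$$\bar\psi(y)+\tfrac12\phi\big(y/\bar\psi(y)\big)\le1+y.\tag{11}$$

*(ii) If $\alpha\ge1$, then $\psi\ge1/2$ everywhere. Moreover, for $y\ge0.284$,*
$$\bar M_0(y)\le0.46,\qquad\bar\chi(y)\ge y+0.217 .$$

*Proof.* (i) The first two bounds follow from $\bar J\ge1$.

Let $E_y$ denote expectation for the law on $(0,1)$ with density proportional to $\bar Je^{-y\bar J}$. Thus $\bar\psi=yE_y[\bar J]$. The function $u\mapsto(\bar J-1)e^{-y\bar J}/L'$ tends to $0$ at both ends of $(0,1)$. Integrating its derivative gives
$$1+y-\bar\psi=E_y\big[(1-1/\bar J)\,L''/L'^2\big].$$
By (8), Cauchy–Schwarz and the inequality $(2j)^2\le2\cdot2j(2j-1)$, we have $L'^2\le2LL''$. So the right-hand side is at least $\frac12E_y[\phi(1/\bar J)]$. Since $x\mapsto\phi(1/x)$ is convex, Jensen's inequality gives (11).

(ii) Let $\Gamma_{1/2}$ be a gamma variable of shape $1/2$. We first show that
$$e^{-W}\overset d=\Gamma_{1/2}V,\qquad\text{with }V\in(0,1]\text{ independent of }\Gamma_{1/2}.\tag{12}$$
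Refinements of Kanter's factorization of this kind appear in [JS]; we include a proof.

Let $q=1/(1-a)\ge2$. The classical formula $E[Y^{-s}]=\Gamma(1+s/a)/\Gamma(1+s)$ shows that, up to an exponential factor in $s$,
$$E[e^{-sW}]=\Gamma(1+qs)/\Gamma(1+(q-1)s),\qquad s\ge0.$$
Malmstén's formula states that
$$\log\frac{\Gamma(z+s)}{\Gamma(z)}=s\frac{\Gamma'(z)}{\Gamma(z)}+\int_0^\infty(e^{-sx}-1+sx)\frac{e^{-zx}}{x(1-e^{-x})}\,dx .$$
Hence, up to a linear term in $s$,
$$\log\frac{E[e^{-sW}]}{E[\Gamma_{1/2}^s]}=\int_0^\infty(e^{-sx}-1+sx)\Big[\coth\frac x{2q}-\coth\frac x{2(q-1)}-\frac1{\sinh(x/2)}\Big]\frac{dx}{2x}.$$
The bracket vanishes for $q=2$. It increases with $q$, because $q\mapsto\coth(z/q)$ has the increasing derivative $z^{-1}\big((z/q)/\sinh(z/q)\big)^2$. So the bracket is nonnegative.

By the Lévy–Khintchine formula, the ratio on the left equals $E[V^s]$ for some positive variable $V$. Since $e^{-W}\le\mathbf e$, we have $E[V^s]=O(\sqrt s)$ as $s\to\infty$. Hence $V\le1$, which proves (12).

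By (12), $e^{-T/b}$ is a scale mixture of $\Gamma_{1/2}$. So $\sqrt y\,r(y)$ is nonincreasing, that is, $\psi\ge1/2$. As $V\le1$, the function $\sqrt y\,e^y\,\bar r(y)$ is nonincreasing too. With $I(y)=\int_y^\infty s^{-1/2}e^{-s}ds$, we get
$$\bar M_0(y)\le I(y)/\sqrt\pi,\qquad\bar\chi(y)\ge\chi_0(y):=\sqrt y\,e^{-y}/I(y).$$
An integration by parts gives
$$\chi_0(y)-y=\frac12\,\frac{\int_0^\infty(1+x)^{-3/2}e^{-yx}dx}{\int_0^\infty(1+x)^{-1/2}e^{-yx}dx},$$
which increases with $y$. At $y=0.284$ we have $\sqrt y\,e^{-y}>0.4011$ and
$$I(y)\le\sqrt\pi-2\sqrt y\,\big(1-y/3+y^2/10-y^3/42\big)<0.7996 .$$
Thus $\chi_0(0.284)>0.501$ and $I(0.284)/\sqrt\pi<0.46$, which proves (ii). ∎

*Proof of Theorem 1.* Let $b'=\min(b,2)$, and define $t_1$ through
$$y_1=e^{-t_1/b}=\begin{cases}b'+0.284&\text{if }\alpha\ge1,\\ b'+3/8&\text{if }\alpha<1.\end{cases}$$
The map $z\mapsto z+\frac12\phi(y_1/z)$ increases for $z\ge\max(y_1,1/2)$. At $z=1+b'-10^{-4}$ it exceeds $1+y_1$. Indeed:

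* if $\alpha\ge1$, then $y_1/z\ge0.284$, and $\frac12\phi(0.284)>0.2843$;
* if $\alpha<1$, then $b>1/2$ and $y_1/z\ge7/12$, and $\frac12\phi(7/12)>0.38$.

By (11), $\bar\psi(y_1)\le1+b-10^{-4}$. Lemma 4 also gives $\bar M_0(y_1)\le0.46$ and $\bar M_0(3/4)<0.48$.

We now pass to finite $d$. The functions $x\mapsto e^{jx-e^x}$, $j=0,1,2$, are Lipschitz, and $b\sqrt d\ge\kappa/4$. Therefore
$$|M_j(y')-\bar M_j(y)|\le C\big(|\log(y'/y)|+1/\kappa\big).$$
Also $\omega/b\le128/\kappa$. Finally $\bar M_1(y_1)\ge c$, since $y_1\in[1/4,3]$ and $L(1/2)\le C$. For $K$ large enough, uniformly in $\alpha$, we thus have $d\geq 32^2$ and
$$\psi(y_1e^{2\omega/b})<1+b,\quad M_0(y_1e^{-\omega/b})<\tfrac12,\quad M_0(\tfrac34)<\tfrac12,\quad\chi(y_1)\ge\bar\chi(y_1)-10^{-4}.\tag{13}$$
Let $t_0\ge t_*$. By (13), $t_1\le t_0-\omega$, and $y_0:=e^{-t_0/b}\le\min(y_1,3/4)$.

*Condition (a).* By (10) and (13), $k(t_1-2\omega)>0$. Lemma 2 gives (a).

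*Condition (b).* By (a), $\psi\le1+b$ on $(0,y_1]$. Take $\eta=1/(2(1+b))$ and use $x^2e^{-\eta x}\le\eta^{-2}$. For $y\le y_1$,
$$\frac{M_3(y)}{M_1(y)}\le\eta^{-2}\,\frac{r((1-\eta)y)}{r(y)}\le\eta^{-2}(1-\eta)^{-(1+b)}\le8(1+b)^2 .$$
By (10), $k\le1+1/b$ and $|k'|\le8(1+1/b)^2$ on $[t_1,\infty)$. Since $1+1/b\le4\sqrt d/\kappa$, condition (b) holds when $K\ge384$.

*Condition (c).* By Lemma 2 it suffices to check it at $t_1$. By (10), we must show that
$$\sup_{y\le y_0}y^b\big(1+b-\psi(y)\big)<y_1^b\,\chi(y_1).\tag{14}$$
If $\alpha\ge1$, the left-hand side is at most $y_1^b(b+1/2)$, while $\chi(y_1)\ge b+0.5009$. So (14) holds.

If $\alpha<1$, then for $y\le y_1$,
$$\psi(y)/y\ge\psi(y_1)/y_1\ge\chi(y_1)/y_1\ge0.99 .$$
In particular the right-hand side of (14) is at least $0.99\,y_1^{b+1}$.

When $b\le2$, the left-hand side is at most $\max_y y^b(1+b-0.99y)=(b/0.99)^b$. Then (14) follows from
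$$y_1^{b+1}/b^b=\big(1+\tfrac3{8b}\big)^b\big(b+\tfrac38\big)\ge\tfrac78\sqrt{7/4}>0.99^{-3}.$$
When $b>2$, we have $y_0\le y_1/3$. The left-hand side is then at most $y_1^b\,3^{-b}(1+b)<y_1^b$, which gives (14) again.

Proposition 1 completes the proof. ∎

**Corollary 1.** *If $\kappa\ge K$, then (1) holds for every $1$-Lipschitz $f$ and every $x\ge0$, with equality for $f=\|\cdot\|$. If also $\alpha\ge1$, then for all $x>0$,*
$$\sup_fP\big(f(X)-m(f(X))>x\big)\asymp\min\Big(1,\ \frac{(2-\alpha)\sqrt d}x,\ \frac{(2-\alpha)d^{\alpha/2}}{x^\alpha}\Big).\tag{15}$$

*Proof.* For (1), apply (6) to $A=\{f\le m(f(X))\}$.

Now let $\alpha\ge1$. Since $E[|T/b|^{1/2}]\le C$, we have $|t_*|\le Cb$ and $R_0\asymp\sqrt d$. Put $N'=N-t_*$. Then
$$E[|N'|]\le Cb,\qquad E[e^{\alpha N'}]\le\Gamma(a)e^{Cb}\le1+Cb,$$
and hence $E[|e^{\alpha N'}-1|]\le Cb$. We also have
$$(\|X\|/R_0)^\alpha-1\overset d=(e^{\alpha S}-1)e^{\alpha N'}+(e^{\alpha N'}-1).$$
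By Lemma 3, conditioning on $N'$, and Markov's inequality, this variable exceeds $z$ with probability at most $Cb/z$.

For the lower bound, restrict to an event $\{|N'|\le Cb\}$ of probability at least $1/2$. Lemma 3 shows that the same probability is at least $c\min(1,b/z)$. To conclude, take
$$z=(1+x/R_0)^\alpha-1\asymp x/\sqrt d+(x/\sqrt d)^\alpha .$$
∎

**Remark 2 (comments on the three regimes).** For $\alpha\geq 1$, the spherical part of the Lévy measure of $X$ has mass of order $(2-\alpha)d^{\alpha/2}$. The last term of (15) is therefore the familiar stable bound, this mass divided by $x^\alpha$. By (15), it has the right order for $x\ge\sqrt d$. On the range $\kappa\le x\le\sqrt d$, whose endpoints have ratio $1/(2-\alpha)$, the true decay is $\kappa/x$.

### 3.2. Upper range below the critical dimension

From now on $K$ is fixed, so constants depending on it are absolute. When $\kappa\le K$ and $\alpha\ge1$, we have $b\sqrt d\asymp\kappa$ and $E[|\sqrt d\,T|^{1/2}]\le C$. Consequently
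$$|t_*|\le C/\sqrt d,\qquad\big|R-R_0-s_\alpha\sqrt d\,(e^t-1)\big|\le C\quad\text{for }R=s_\alpha\sqrt d\,e^t.\tag{16}$$

**Theorem 2.** *There are absolute constants $d_0$ and $C_0$ such that, if $d\ge d_0$ and $\kappa\le K$, then $B_R$ is extremal for the law of $X$ whenever*
$$R\ge R_0+C_0\sqrt{\log(2K/\kappa)} .$$
*In particular, (6) holds for these radii.*

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there are $H$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $\kappa\le K$, $d\ge H^2$ and $\sqrt d\,(e^t-1)\ge C_\varepsilon\sqrt{\log(2K/\kappa)}$, then*
$$|p^{(j)}(t)|\le(\varepsilon\sqrt d)^j\,p(t),\qquad j=1,2 .$$

*Proof.* Take $H\ge K$, so that $\alpha\ge1$. Put $\Delta=H/\sqrt d\le1$. For $H$ large we have $\Delta/2\ge bL(1/2)$ and $P(|N|\le\Delta/2)\ge1/2$.

Use a smooth cutoff at scale $\Delta$ to write $g=g_1+g_2$, with $g_1\geq0$ supported in $[0,\Delta]$ and $g_2\geq0$ supported in $[\Delta/2,\infty)$. By Lemma 3, $|g_2^{(j)}|\le C\Delta^{-j}g$. Since $p=n_N*g$,
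$$|p^{(j)}(t)|\le C\Delta^{-j}p(t)+\sup_{t'\ge t-\Delta}|n_N^{(j)}(t')|.\tag{17}$$
Lemma 3 also gives, for $t\ge\Delta$ and with $D=C/\Delta$,
$$p(t)\ge\tfrac12g(t+\Delta/2)\ge cb\Delta^{-2}e^{-Dt}.\tag{18}$$
Fix $H$ so large that $bD\le1/2$ and that the first term in (17) is at most $\frac12(\varepsilon\sqrt d)^jp(t)$. In the rest of this proof, constants may depend on $\varepsilon$. Then (18) gives $p(t)\ge c\kappa\sqrt d\,e^{-Dt}$.

Let $\ell=\log(C_*/\kappa)$, where $C_*\ge3K$ will be chosen below. Put
$$\bar t=t-\Delta-b(\ell+Dt),\qquad x=\sqrt d\,(e^{\bar t}-1).$$
We have $n_N^{(j)}(t')=E[n^{(j)}(t'+b\log\mathbf e)]$ and $P(-\log\mathbf e>z)\le e^{-z}$. So when $\bar t\ge0$, (9) bounds the supremum in (17) by
$$Cd^{(j+1)/2}\big(e^{-\ell-Dt}+e^{-x^2/4}\big).$$
For $C_*$ large, the conclusion therefore holds whenever $\bar t\geq0$ and $x^2/4\ge\ell+Dt$.

Since $\kappa\ell\le C$, we have $\Delta+b\ell\le C/\sqrt d$. Hence $t\le2\bar t+C/\sqrt d$ and $Dt\le C(1+x)$. It thus suffices that $x\ge C'\sqrt\ell$, for a suitable constant $C'$.

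Now $x$ increases with $t$. At the point where $x=C'\sqrt\ell$, we have $t\le C\sqrt{\ell/d}$, so
$$t-\bar t\le C(1+\kappa\sqrt\ell)/\sqrt d\le C/\sqrt d .$$
At that point, therefore, $\sqrt d\,(e^t-1)\le C\sqrt\ell$. Finally, $\ell\le C\log(2K/\kappa)$. ∎

*Proof of Theorem 2.* Take $d_0\ge K^2$, so that $\alpha\ge1$. We have $p(t)=E[n(t-bW)]$, and $b|W|\le C/\sqrt d$ with probability at least $1/2$. So for each fixed $M$,
$$p(t)\ge c(M)\sqrt d\qquad\text{for }|t|\le M/\sqrt d .$$
If the mode $t'$ of $w$ is positive, then $p\ge w\ge w(0)\ge c\sqrt d$ on $[0,t']$. Since $\int p=1$, in every case $t'\le C_1/\sqrt d$ for an absolute constant $C_1$.

Set $t_1=C_1/\sqrt d+2\omega$. Then (a) holds by Lemma 2, and $p(t_1)\ge c_1\sqrt d$ for an absolute constant $c_1$.

Apply Lemma 5 with $\varepsilon=\min(c_1/3,1/64)$, and take $d_0\ge\max(H^2,\varepsilon^{-2})$. Let $t_0$ correspond to $R$. By (16), if $C_0$ is large, then $t_0-\omega\ge t_1$ and $t_0-\omega$ lies in the range of Lemma 5. On $[t_0-\omega,\infty)$ we obtain
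$$k\le2\varepsilon\sqrt d\le B,\qquad|k'|\le2\varepsilon^2d\le B^2 ,$$
which is (b). Moreover
$$\Lambda\le2\varepsilon\sqrt d\,e^{-t_0}<e^{-t_1}p(t_1)\le w(t_1)/Q(t_1),$$
so Lemma 2 gives (c). Proposition 1 now applies. ∎

### 3.3. Lower range below the critical dimension

The last result shows that the conditions in Theorems 1 and 2 have the right order as $\alpha\to2$ and as $\kappa\to0$, respectively.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, if $d\ge2$, $\kappa\le c_0$ and*
$$R_0\le R\le R_0+c_0\sqrt{\log(1/\kappa)},$$
*then, under the law of $X$, some smooth set has the same measure as $B_R$ and strictly smaller boundary measure. In particular, (1) fails for some $1$-Lipschitz $f$ and some $x>0$.*

*Proof.* We use [RCBM, Th. 3.10]. For a smooth radial density $\rho(\|z\|)$, the second variation of the weighted perimeter of $B_R$ is nonnegative under all volume-preserving variations if and only if $(\log\rho)''(R)\ge0$. In our notation,
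$$R^2(\log\rho)''(R)=d-1+k(t)-k'(t).\tag{19}$$
If $p$ is replaced by $n$ in the definition of $k$, this expression equals $-de^{2t}$.

For $c_0$ small we have $\alpha\ge1$. By (9), for $j=0,1,2$,
$$|p^{(j)}-n^{(j)}|\le Cd^{(j+1)/2}E\big[\min(1,b\sqrt d\,|W|)\big]\le Cd^{(j+1)/2}\sqrt\kappa.\tag{20}$$
By (16), on the stated range we have $t\ge-C/\sqrt d$ and $dF(t)\le C+18c_0^2\log(1/\kappa)$. For $c_0$ small this gives $n(t)\ge\kappa^{1/8}\sqrt d$. From (9) and (20),
$$|(\log p)'-(\log n)'|\le C\sqrt d\,\kappa^{1/4},\qquad|(\log p)''-(\log n)''|\le Cd\,\kappa^{1/8}.$$
So (19) is at most $d(-e^{2t}+C\kappa^{1/8})$, which is negative for $c_0$ small. A small volume-preserving deformation $A$ of $B_R$ therefore has smaller boundary measure.

When $R=R_0$, the function $f=\operatorname{dist}(\cdot,A)$ has median $0$ and violates (1) for small $x$. ∎

**Remark 3 (Gaussian deviation).** Since $\int|n'|=2n(0)$, the argument for (20) gives $\int|p-n|\le C\sqrt\kappa$ when $\kappa\le1$. So $X$ and $s_\alpha G$ are within $C\sqrt\kappa$ in total variation. The Gaussian isoperimetric inequality then yields, for all $1$-Lipschitz $f$ and $x\geq0$,
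$$P\big(f(X)-m(f(X))>x\big)\le P(G_1>x)+C\sqrt\kappa .$$
The Gaussian bound thus emerges as $\kappa\to0$, while the exact bound (1) holds for $\kappa\ge K$.

**Remark 4 (on what is left open).** The constants $K$ and $d_0$ given by the proofs are very large, and Theorems 1 and 2 say nothing in small dimension. We do not identify the minimizers in the range of Theorem 3. Nor do we show that the transition in $\kappa$ takes place at a single value.
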